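# Necessary and sufficient conditions for strong duality in a class of extremum problems from agency theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the first order approach, cost minimization in an agency model means minimizing the expectation of a Young's function subject to finitely many moment constraints. Budde & Gaffke (1999) proved that, for every right hand side, this problem has no duality gap and its value is attained when finite. They assumed that the conjugate Young's function satisfies the $\Delta_2$-condition and that the constraint functions lie in its Orlicz space. We replace these assumptions by an integrability condition which is necessary and sufficient, for every Young's function and all integrable constraint functions. A part of the condition characterizes the absence of a gap at every right hand side. For a nonatomic probability space and at least two constraints, a classification follows. The conclusion of Budde & Gaffke holds for all data in the Orlicz space if and only if the $\Delta_2$-condition is met, and for a residual set of data if and only if the conjugate function is finite. For the standard multi-task first order problem with a strictly risk averse agent, the condition reduces to the divergence of explicit integrals of the score function.

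**Key words:** Fenchel duality, moment constraints, moral hazard, Orlicz spaces, primal attainment, steepness

## 1. Introduction

Let $(M,\mathscr A,P)$ be a probability space, let $\Phi$ be a Young's function (see Section 2), and let $0\le b<\bar u=\sup\{u:\Phi(u)<\infty\}$. Given integrable real functions $g_1,\dots,g_m,h_1,\dots,h_n$ on $M$, where $d=m+n\ge1$, we study the problem

$$\text{minimize}\quad \mathrm E\,\Phi(f)\tag{1.1a}$$

over the measurable functions $f\ge b$ for which all $fg_i$ and $fh_j$ are integrable and

$$\mathrm E(fg_i)\ge\alpha_i\quad(i=1,\dots,m),\qquad \mathrm E(fh_j)=\beta_j\quad(j=1,\dots,n).\tag{1.1b}$$

Write $T=(g_1,\dots,g_m,h_1,\dots,h_n)$, $y=(\alpha,\beta)\in\mathbb R^d$ and $\Theta=[0,\infty)^m\times\mathbb R^n$. Let $\phi^*(y)$ be the infimum in (1.1), with $\inf\emptyset=\infty$. The dual value is

$$\delta^*(y)=\sup_{\theta\in\Theta}\{\theta\cdot y-\mathrm E\,\Psi_b(\theta\cdot T)\},\qquad \Psi_b(v)=\sup_{u\ge b}\,(uv-\Phi(u)).\tag{1.2}$$

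We ask which data $(\Phi,b,P,T)$ have the following properties of *zero gap* and *strong duality*.

**(ZG)** $\phi^*(y)=\delta^*(y)$ for all $y\in\mathbb R^d$.

**(SD)** (ZG) holds, and (1.1) has an optimal solution whenever $\phi^*(y)<\infty$.

In a model of moral hazard, $\Phi$ is the inverse of the agent's utility function $U$. A contract grants utility $f(x)$ after the signal $x$, at cost $\Phi(f(x))$, and $b$ expresses limited liability. In the standard model, $m=1$ and $g_1=1$ give the participation constraint. The $h_j$ are the components of the score function, so the equalities are the agent's first order conditions (cf. Kim (1995)). The vector $y$ is determined by the reservation utility and the disutility of effort. Thus (SD) says that, whatever these are, the finite dimensional problem (1.2) yields the minimum cost, and a finite minimum is achieved by some contract. We deal with the first order problem throughout and do not discuss the validity of the first order approach.

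Budde & Gaffke (1999), Theorem 3.2, proved (SD) when the conjugate $\Psi$ of $\Phi$ satisfies the $\Delta_2$-condition and the components of $T$ lie in the Orlicz space $L_\Psi(P)$. Existence results for single-task agency models under various regularity assumptions were given later by Jewitt, Kadan & Swinkels (2008), Moroni & Swinkels (2014) and Azevedo & Wolff (2025).

On the general problem, more is known from entropy minimization. The assumptions of Budde & Gaffke can be weakened to $\mathrm E\,\Psi(r|T|)<\infty$ for all $r>0$ (cf. Rockafellar (1971), and the "good constraints" of Léonard (2008)). For data which merely lie in $L_\Psi(P)$, Léonard obtains duality and attainment for an extended problem, whose solutions may have singular parts and need not be functions. Borwein & Lewis (1991) work under an interior point condition on $y$.

The closest work is Csiszár & Matúš (2012), on equality constraints and strictly convex, possibly state dependent, integrands. For a given $y$ they describe the value and the solution through a modified dual problem on a face of the moment cone (their Theorem 7.6 and Corollary 7.9). They also show that essential smoothness of the dual functional is sufficient for attainment under primal and dual constraint qualifications (their Corollary 4.12). This extends the steepness condition for exponential families of Barndorff-Nielsen (1978). To our knowledge, no condition has been given which is both necessary and sufficient for (SD), or for (ZG).

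After preparations in Section 2, we give such conditions in Section 3. They require only that $T$ be integrable, and they cover inequality constraints and functions $\Phi$ with linear pieces or linear growth. An example shows that essential smoothness, even together with (ZG), does not imply (SD). In Section 4 we classify Young's functions on nonatomic spaces according to whether (SD) holds always, generically, or neither. Section 5 treats the standard agency model.

Our method of successive maximization goes back to the lexicographic analysis of set valued integrals by Olech (1966), and is related to the facial reduction of Borwein & Wolkowicz (1981). The idea of characterizing duality for all right hand sides at once appears, for semi-infinite linear programs, in Duffin, Jeroslow & Karlovitz (1983).

## 2. Preliminaries: chains of multipliers

A *Young's function* is a convex lower semicontinuous $\Phi:[0,\infty)\to[0,\infty]$ with $\Phi(0)=0$ which takes on $(0,\infty)$ at least one nonzero value and at least one finite value. Its conjugate $\Psi(v)=\sup_{u\ge0}(uv-\Phi(u))$, $v\ge0$, is again a Young's function. It is finite below $\bar v=\lim_{u\to\infty}\Phi(u)/u\in(0,\infty]$ and infinite above $\bar v$.

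The space $L_\Psi(P)$ consists of the measurable $g$ for which
$$\|g\|_\Psi=\inf\{k>0:\mathrm E\,\Psi(|g|/k)\le1\}$$
is finite. It is a Banach space, and $fg$ is integrable if $f\geq 0$, $\mathrm E\,\Phi(f)<\infty$ and $g\in L_\Psi(P)$. The *$\Delta_2$-condition* requires that $\Psi$ be finite and $\Psi(2v)=O(\Psi(v))$ as $v\to\infty$. It implies $\mathrm E\,\Psi(|g|)<\infty$ for all $g\in L_\Psi(P)$ (cf. Krasnoselskii & Rutickii (1961)).

Let $J=\{u\ge b:\Phi(u)<\infty\}$. Then $\Phi$ is continuous on $J$, and the sets $\{u\in J:\Phi(u)\le r\}$ are compact. We have
$$bv-\Phi(b)\le\Psi_b(v)\le\Psi(v^+)\le\max\{\Psi_b(v),bv^+\}.$$
Hence the dual objective is finite precisely on
$$\mathscr D=\{\theta\in\Theta:\mathrm E\,\Psi((\theta\cdot T)^+)<\infty\}.$$

For $p=(\theta,\tau)\in\mathbb R^d\times\mathbb R$, define the pointwise Lagrangian
$$L_p(x,u)=u\,\theta\cdot T(x)-\tau\Phi(u),\qquad u\in J.$$

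A *chain* is a finite sequence $\pi=(p^1,\dots,p^k)$ in $\mathbb R^{d+1}$, defined recursively together with sets $J_\pi(x)\subset J$ and an index set $I_\pi$. The empty sequence is a chain, with $J_\emptyset(x)=J$ and $I_\emptyset=\{1,\dots,m,d+1\}$. Given a chain $\pi$, let
$$Q_\pi=\{p\in\mathbb R^{d+1}:p_i\ge0\text{ for all }i\in I_\pi\}.$$
For each $p\in Q_\pi$ the sequence $(\pi,p)$ is a chain, with
$$J_{(\pi,p)}(x)=\operatorname*{arg\,max}_{u\in J_\pi(x)}L_p(x,u),\qquad I_{(\pi,p)}=\{i\in I_\pi:p_i=0\}.\tag{2.1}$$
Thus each multiplier breaks the ties left by its predecessors.

Let $F_\pi$ be the set of measurable $f$ such that $f(x)\in J_\pi(x)$ a.s. and both $\Phi(f)$ and $fT$ are integrable. We call $\pi$ *admissible* if $F_\pi\ne\emptyset$. In that case we put
$$s_\pi(x,p)=\sup_{u\in J_\pi(x)}L_p(x,u),\qquad B_\pi=\{p\in Q_\pi:\mathrm E\,s_\pi(\cdot,p)<\infty\}.\tag{2.2}$$
The sets $\{(u,\Phi(u)):u\in J_\pi(x)\}$ are closed. By the measurable maximum and selection theorems they depend measurably on $x$, the suprema are measurable, and maximizers can be chosen measurably where they exist (cf. Rockafellar & Wets (1998), Theorem 14.37 and Corollary 14.6).

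Finally, let
$$K_\pi=\{(\mathrm E(fT),-\mathrm E\,\Phi(f))-c:\ f\in F_\pi,\ c\in[0,\infty)^{d+1},\ c_i=0\text{ for }i\notin I_\pi\},$$
and let $\sigma_\pi(p)=\sup_{w\in K_\pi}p\cdot w$ be its support function.

For the empty chain we write $Q,B,K,\sigma$. The set $K$ is convex, and $(y,-r)\in K$ means that some $f$ is feasible for $y$ at cost at most $r$. The vector $\hat e=(0,\dots,0,1)$ belongs to $B$. For $\tau>0$ we have $(\theta,\tau)\in B$ if and only if $\theta/\tau\in\mathscr D$. Since $B+\varepsilon\hat e\subset B$ for $\varepsilon>0$, it follows that
$$\operatorname{cl}B=\operatorname{cl}\operatorname{cone}(\mathscr D\times\{1\}).\tag{2.3}$$

**Lemma 2.1.** *Let $\pi=(p^1,\dots,p^k)$ be admissible.*

(a) *$\sigma_\pi(p)=\mathrm E\,s_\pi(\cdot,p)$ for $p\in Q_\pi$, and $\sigma_\pi(p)=\infty$ otherwise. In particular, $B_\pi$ is the convex cone on which $\sigma_\pi$ is finite.*

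(b) *For $p\in B_\pi$ we have $K_{(\pi,p)}=\{w\in K_\pi:p\cdot w=\sigma_\pi(p)\}$. Moreover, $K_\pi=K\cap H_\pi$ for an affine space of the form $H_\pi=\{w:p^l\cdot w=\kappa_l,\ l=1,\dots,k\}$.*

(c) *$B+\operatorname{span}\pi\subset B_\pi\subset Q_\pi=Q+\operatorname{span}\pi$.*

*Proof.* For the point $w\in K_\pi$ given by $f$ and $c$ we have $p\cdot w=\mathrm E\,L_p(\cdot,f)-p\cdot c$. The supremum of $-p\cdot c$ is $0$ if $p\in Q_\pi$, and $\infty$ otherwise. Fix $f_0\in F_\pi$. For $\nu\in\mathbb N$ let $f_\nu(x)$ maximize $L_p(x,\cdot)$ on the compact set
$$\{u\in J_\pi(x):u\le f_0(x)+\nu,\ \Phi(u)\le\Phi(f_0(x))+\nu\}.$$
Then $f_\nu\in F_\pi$, because $T$ is integrable, and $L_p(\cdot,f_\nu)\uparrow s_\pi(\cdot,p)$. Monotone convergence gives (a).

For $p\in B_\pi$, the equality $p\cdot w=\sigma_\pi(p)$ holds if and only if $L_p(\cdot,f)=s_\pi(\cdot,p)$ a.s. and $p\cdot c=0$. This is the first claim of (b). It applies to each step of $\pi$, since the pointwise supremum at step $l$ equals the integrable function $L_{p^l}(\cdot,f_0)$. The second claim follows by induction.

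The first inclusion in (c) follows from (a) and (b), and the second holds by definition. If $p\in Q_\pi$ and $q\in Q_{(\pi,p)}$, then $q+tp\in Q_\pi$ for large $t$. Hence $Q_{(\pi,p)}=Q_\pi+\mathbb Rp$, and induction gives the equality in (c). □

**Lemma 2.2.** *We have $\operatorname{cl}K=\{(y,-r):r\ge\delta^*(y)\}$. Hence* (SD) *holds if and only if $K$ is closed, and* (ZG) *holds if and only if $\phi^*(y)\le r$ for all $(y,-r)\in\operatorname{cl}K$.*

*Proof.* The function $\phi^*$ is convex, nonnegative, and finite at $b\,\mathrm ET$. Its conjugate is $\theta\mapsto\sigma(\theta,1)$. By Lemma 2.1(a), this equals $\mathrm E\,\Psi_b(\theta\cdot T)$ on $\Theta$ and $\infty$ elsewhere. So $\delta^*$ is the biconjugate of $\phi^*$, which is its lower semicontinuous hull (cf. Rockafellar (1970), Theorem 12.2). □

## 3. An exact duality result

We call an admissible chain $\pi$ *regular* if
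$$B_\pi\subset\operatorname{cl}(B+\operatorname{span}\pi).\tag{3.1}$$
In words, a multiplier which has a finite dual integral once contracts are restricted to $J_\pi$ must be a limit, modulo the members of $\pi$, of multipliers which had a finite dual integral before. The condition involves only maximization over the real variable $u$ and finiteness of expectations. It does not involve $y$.

By Lemma 2.1(c) we have the following rule:
$$\text{if }Q\subset\operatorname{cl}(B+\operatorname{span}\pi),\text{ then every admissible chain beginning with }\pi\text{ is regular.}\tag{3.2}$$
A chain is called *cost-free* if all its members have last coordinate $\tau=0$.

The next lemma allows us to pass from the closure of $K_\pi$ to the closure of one of its faces.

**Lemma 3.1.** *Let $\pi$ be admissible, let $w\in\operatorname{cl}K_\pi$, and let $p$ satisfy $p\cdot w=\sigma_\pi(p)$. Put $\pi'=(\pi,p)$.*

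(a) *$J_{\pi'}(x)\neq\emptyset$ a.s. If $B$ spans $\mathbb R^{d+1}$, then $\pi'$ is admissible.*

(b) *If $\pi'$ is admissible and regular, then $w\in\operatorname{cl}K_{\pi'}$.*

*Proof.* Note that $p\in B_\pi$, so $\pi'$ is a chain. Let $q$ be any point of the relative interior $\operatorname{ri}B_\pi$. Since $\hat e\in B_\pi$, we have $q-\varepsilon\hat e\in B_\pi$ for some $\varepsilon>0$, and
$$L_q(x,u)\le s_\pi(x,q-\varepsilon\hat e)-\varepsilon\Phi(u),\qquad u\in J_\pi(x).$$
So for almost every $x$ the upper level sets of $L_q(x,\cdot)$ in $J_\pi(x)$ are compact.

For $t=0,1,2,\dots$ define
$$r_t(x)=s_\pi(x,q+tp)-t\,s_\pi(x,p)=\max_{u\in J_\pi(x)}\big\{L_q(x,u)-t\,[s_\pi(x,p)-L_p(x,u)]\big\}.$$
These functions are integrable and nonincreasing in $t$, and
$$\mathrm E\,r_t=\sigma_\pi(q+tp)-t\sigma_\pi(p)\ge(q+tp)\cdot w-t\,p\cdot w=q\cdot w .$$
Hence $r=\lim r_t$ is integrable and $\mathrm E\,r\ge q\cdot w$.

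Fix $x$ outside a null set, and let $u_t$ attain the maximum which defines $r_t(x)$. Then, for $t\ge1$,
$$L_q(x,u_t)\ge r(x),\qquad 0\le s_\pi(x,p)-L_p(x,u_t)\le (r_0(x)-r(x))/t .$$
By the first inequality, $(u_t)$ has a cluster point $u\in J_\pi(x)$, and $L_q(x,u)\ge r(x)$. By the second, $u\in J_{\pi'}(x)$. Conversely, $L_q(x,\cdot)\le r_t(x)$ on $J_{\pi'}(x)$ for every $t$. We have shown that
$$r(x)=\max_{u\in J_{\pi'}(x)}L_q(x,u)\ \text{ a.s.},\qquad \mathrm E\,r\ge q\cdot w.\tag{3.3}$$

(a) The first claim is contained in (3.3). Let $f$ be a measurable maximizer in (3.3). If $B$ spans $\mathbb R^{d+1}$, then $q$ is an interior point of $B_\pi$. For any $q'\in\mathbb R^{d+1}$ and small $\varepsilon>0$ we then have
$$\pm\varepsilon L_{q'}(\cdot,f)\le s_\pi(\cdot,q\pm\varepsilon q')-r,$$
where both right hand sides are integrable. Taking unit vectors for $q'$ shows that $fT$ and $\Phi(f)$ are integrable. So $f\in F_{\pi'}$.

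(b) By (3.3) and Lemma 2.1(a),
$$q\cdot w\le\sigma_{\pi'}(q)\tag{3.4}$$
for all $q\in\operatorname{ri}B_\pi$. Replacing $q$ by $q+tp$, $t\in\mathbb R$, adds $t\sigma_\pi(p)$ to both sides. So (3.4) holds on $\operatorname{ri}B_\pi+\mathbb Rp=\operatorname{ri}(B_\pi+\mathbb Rp)$. Lemma 2.1 and regularity give
$$B_\pi+\mathbb Rp\subset B_{\pi'}\subset\operatorname{cl}(B+\operatorname{span}\pi')\subset\operatorname{cl}(B_\pi+\mathbb Rp).$$
Convex sets with the same closure have the same relative interior, so (3.4) holds on $\operatorname{ri}B_{\pi'}$.

A closed proper convex function is the limit of its values along segments starting in the relative interior of its domain (cf. Rockafellar (1970), Theorem 7.5). Hence (3.4) holds on $B_{\pi'}$, and it is trivial elsewhere. By the separation theorem, $w\in\operatorname{cl}K_{\pi'}$. □

We can now prove the main result.

**Theorem 3.2.** *Let $\Phi$ be any Young's function, let $0\le b<\bar u$, and let $T$ be integrable.*

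(a) (SD) *holds if and only if every admissible chain is regular.*

(b) (ZG) *holds if and only if every admissible cost-free chain is regular.*

*In both parts it suffices to test linearly independent chains with at most $d$ members.*

*Proof. Necessity.* Let $\pi$ be admissible. Suppose that (SD) holds, or that (ZG) holds and $\pi$ is cost-free. We claim that
$$\operatorname{cl}K\cap H_\pi\subset\operatorname{cl}K_\pi.\tag{3.5}$$
In the first case $K$ is closed, and Lemma 2.1(b) applies. In the second case let $w\in\operatorname{cl}K\cap H_\pi$ and $\varepsilon>0$. Then $w-\varepsilon\hat e$ lies in $K$ by Lemma 2.2, and in $H_\pi$ because $\pi$ is cost-free. This proves (3.5).

Let $z$ belong to the polar cone of $B+\operatorname{span}\pi$. Thus $q\cdot z\le0$ for $q\in B$, and $z$ is orthogonal to all members of $\pi$. Fix $w\in K_\pi$ and $t\ge0$. Then $q\cdot(w+tz)\le\sigma(q)$ for all $q$, so $w+tz\in\operatorname{cl}K$. Also $w+tz\in H_\pi$. By (3.5), $w+tz\in\operatorname{cl}K_\pi$. Letting $t\to\infty$ gives $q\cdot z\le0$ for all $q\in B_\pi$. The bipolar theorem now yields (3.1).

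*Sufficiency in* (a). Consider first the chain $(\hat e)$. The set $J_{(\hat e)}(x)$ is the compact set of minimizers of $\Phi$ on $J$. So the chain is admissible, and $B_{(\hat e)}=\Theta\times\mathbb R$. Its regularity, together with $\hat e\in B$, shows that $B$ spans $\mathbb R^{d+1}$.

Suppose that $w\in\operatorname{cl}K\setminus K$. Among the admissible chains $\pi$ with $w\in\operatorname{cl}K_\pi$, choose one for which $K_\pi$ has the smallest dimension. Since $w\notin K_\pi$, the point $w$ lies on the relative boundary of $K_\pi$. So there is a vector $p$ with $p\cdot w=\sigma_\pi(p)$ which, as a linear function, is not constant on $K_\pi$. By Lemma 3.1, $(\pi,p)$ is admissible and $w\in\operatorname{cl}K_{(\pi,p)}$. By Lemma 2.1(b), $K_{(\pi,p)}$ has smaller dimension than $K_\pi$, a contradiction. Thus $K$ is closed, and (SD) holds.

*Sufficiency in* (b). Let $w=(y,-r)\in\operatorname{cl}K$. Choose an admissible cost-free chain $\pi$ with $w\in\operatorname{cl}K_\pi$ for which $K_\pi$ has the smallest dimension. Let $Y$ be the projection of $K_\pi$ onto the first $d$ coordinates, so that $y\in\operatorname{cl}Y$.

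Suppose that $y\notin\operatorname{ri}Y$. Then some $p=(\eta,0)$, not constant on $K_\pi$, satisfies $p\cdot w=\sigma_\pi(p)$. We check that $\pi'=(\pi,p)$ is admissible.

*Case 1: $\Phi$ is not finite.* Then $J$ is bounded, so $B=Q$, and Lemma 3.1(a) applies.

*Case 2: $\Phi$ is finite.* The set $J_{\pi'}(x)$ arises from $[b,\infty)$ by maximizing linear functions, and it is a.s. nonempty by Lemma 3.1(a). So it is $\{b\}$ or $[b,\infty)$, and the constant $b$ lies in $F_{\pi'}$.

In both cases Lemma 3.1(b) contradicts the choice of $\pi$. Hence $y\in\operatorname{ri}Y$.

The function $\phi_\pi(y')=\inf\{r':(y',-r')\in K_\pi\}$ is convex and nonnegative, with domain $Y$. It is therefore continuous relative to $Y$ at $y$. Since $w\in\operatorname{cl}K_\pi$, we obtain $\phi^*(y)\le\phi_\pi(y)\le r$. Lemma 2.2 gives (ZG).

*Length of the chains.* A member which lies in the span of its predecessors changes neither set in (2.1), and can be deleted. An admissible chain with $d+1$ independent members satisfies (3.1) trivially. □

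**Remark.** If $\mathscr D$ contains the interior of $\Theta$, then $\operatorname{cl}B=Q$ by (2.3), and (SD) follows from (3.2) with the empty chain. This covers the theorem of Budde & Gaffke, the case that $\mathrm E\,\Psi(r|T|)<\infty$ for all $r$, and every non-finite $\Phi$.

The criterion takes a more explicit form if $\Phi$ is finite and strictly convex on $[b,\infty)$. For $v<\bar v$, let $\psi(v)$ be the unique maximizer of $uv-\Phi(u)$ over $u\ge b$. For $v\ge\bar v$ there is no maximizer, and we put $\psi(v)=\infty$, with $\Phi(\infty)=\infty$.

A cost-free chain $\pi=((\eta^1,0),\dots,(\eta^k,0))$ is now admissible if and only if, for each $l$,
$$\eta^l\cdot T\le0\quad\text{a.s. on }\{\eta^1\cdot T=\dots=\eta^{l-1}\cdot T=0\}.$$
Let $M_\pi=\{\eta^1\cdot T=\dots=\eta^k\cdot T=0\}$. For $(\theta,1)\in Q_\pi$ put
$$f_{\pi,\theta}=\psi(\theta\cdot T)\ \text{ on }M_\pi,\qquad f_{\pi,\theta}=b\ \text{ elsewhere}.$$
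For equality constraints, these functions correspond to the extended family of Csiszár & Matúš (2012).

**Corollary 3.3.** *Let $\Phi$ be finite and strictly convex on $[b,\infty)$, and let $T$ be integrable. Then* (SD) *is equivalent to the following condition. Whenever $\pi$ is an admissible cost-free chain (possibly empty), $(\theta,1)\in Q_\pi$, and both $\Phi(f_{\pi,\theta})$ and $f_{\pi,\theta}T$ are integrable, we have*
$$\Theta\subset\operatorname{cl}\big(\operatorname{cone}(\mathscr D-\theta)+\operatorname{span}\{\eta^1,\dots,\eta^k\}\big).\tag{3.6}$$
*For $m=0$,* (3.6) *says that $\theta$ is an interior point of $\mathscr D+\operatorname{span}\{\eta^1,\dots,\eta^k\}$.*

*Proof.* The integrability assumption says that $\pi'=(\pi,(\theta,1))$ is admissible. Then $J_{\pi'}(x)=\{f_{\pi,\theta}(x)\}$ a.s., so $B_{\pi'}=Q_{\pi'}$. Hence $\pi'$ is regular if and only if $Q\subset\operatorname{cl}(B+\operatorname{span}\pi')$.

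Since $\hat e\in B$, this holds if and only if the closed cone on the right contains $\Theta\times\{0\}$. By (2.3), that cone consists of the $(\xi,\tau)$ for which $\xi-\tau\theta$ lies in the right hand side of (3.6). Thus (3.6) is the regularity of $\pi'$, and the condition is necessary. Its form for $m=0$ follows by separation.

Now assume the condition. An admissible chain which is not cost-free begins, up to positive scaling of a member, with such a $\pi'$. It is therefore regular by (3.2). In particular $(\hat e)$ is regular, so $B$ has an interior point $q^0$.

Suppose that an admissible cost-free chain $\pi$ is not regular. Put $Z=\operatorname{cl}(B+\operatorname{span}\pi)$ and take $q^1\in B_\pi\setminus Z$. The open segment from $q^0$ to $q^1$ contains a boundary point $p$ of $Z$, and $p$ is interior to $B_\pi$. Hence $p_i>0$ for all $i\in I_\pi$, including $i=d+1$.

As $p$ is interior to the domain of $\sigma_\pi$, the supremum $\sigma_\pi(p)$ is attained on $\operatorname{cl}K_\pi$. By Lemma 3.1(a), $(\pi,p)$ is admissible. It is not cost-free, so it is regular, and $B_{(\pi,p)}=Q_{(\pi,p)}=\mathbb R^{d+1}$. But $Z+\mathbb Rp$ lies in a closed half-space which supports the cone $Z$ at $p$. This contradicts (3.1), and Theorem 3.2 gives (SD). □

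**Example 3.4.** *For every $d\ge2$, chains with $d$ members are needed in Theorem* 3.2(a).

Let $m=0$ and $b=1$. Let $\Phi(u)=u\log u-u+1$ for $u\ge1$, and $\Phi=0$ on $[0,1]$, so that $\Psi(v)=\exp(v)-1$. Split $M$ into sets $M_1,\dots,M_d$ of probability $1/d$ each. With $e_1,\dots,e_d$ the unit vectors, put
$$T=W^2e_l+We_{l+1}\text{ on }M_l\ (l\le d-2),\qquad T=e_{d-1}+Xe_d\text{ on }M_{d-1},\qquad T=X'e_d\text{ on }M_d.$$
Conditionally on the respective sets, $W$ is uniform on $[-1,1]$, $X$ is standard exponential, and $X'$ has a density proportional to $\exp(-t)(1+t)^{-3}$ on $t>0$. Densities of the last kind are a classical source of non-attainment (cf. Csiszár (1984)).

Here $\mathscr D=\{\theta:\theta_d<1\}$ is open, and the dual functional is essentially smooth. Let $\pi$ be an admissible cost-free chain with $k$ members. If some member has $\eta_d\ne0$, then (3.2) applies to $\pi$.

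Otherwise, observe that if $\eta_d=0$ and $\eta\cdot T\le0$ a.s. on $M_l\cup\dots\cup M_d$, then $\eta_j=0$ for all $j>l$. By induction, $M_\pi=M_l\cup\dots\cup M_d$ a.s. for some $l\le\min\{k+1,d\}$. From $M_d\subset M_\pi$ we get
$$B_\pi\subset\{(\theta,\tau):\tau\ge0,\ \theta_d\le\tau\}=\operatorname{cl}B.$$
So all admissible cost-free chains are regular, and (ZG) holds.

If in the second case $k\le d-2$, then also $M_{d-1}\subset M_\pi$. Admissibility of $(\pi,(\theta,1))$ then forces $\theta_d<1$, and (3.2) applies to that chain. Thus all admissible chains with fewer than $d$ members are regular.

Finally take $\eta^l=-e_l$ for $l=1,\dots,d-1$, and $\theta=e_d$. Then $f_{\pi,\theta}$ equals $\exp(X')$ on $M_d$ and $1$ elsewhere, and it has finite cost and finite moments. But $\theta$ does not belong to $\mathscr D+\operatorname{span}\{e_1,\dots,e_{d-1}\}=\mathscr D$. By Corollary 3.3, (SD) fails.

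## 4. Dependence of strong duality on the Young's function

We now fix $\Phi,b,m,n$ and let $T$ vary in the Banach space $\mathscr X=L_\Psi(P)^d$. A set is *residual* if it contains a countable intersection of dense open sets. In the agency model, $\Psi$ is finite if and only if $U(s)/s\to0$ as $s\to\infty$.

**Theorem 4.1.** *Let $P$ be nonatomic.*

(a) *If $\Psi$ is finite but violates the $\Delta_2$-condition, then* (SD) *holds on a residual subset of $\mathscr X$ and fails on a dense subset. If $d\ge2$, then even* (ZG) *fails for some $T\in\mathscr X$.*

(b) *If $\Psi$ is not finite and $d\ge2$, then* (ZG) *fails on a residual subset of some nonempty open subset of $\mathscr X$.*

*Consequently, for $d\ge2$,* (SD) *holds on all of $\mathscr X$ if and only if $\Psi$ satisfies the $\Delta_2$-condition, and on a residual set if and only if $\Psi$ is finite.*

*Proof.* In both parts $\Phi$ is finite, since otherwise $\Psi$ would grow linearly and satisfy the $\Delta_2$-condition. Hence $(\theta,0)\in B$ implies $\theta\cdot T\le0$ a.s.

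(a) For $g\in L_\Psi(P)$ let
$$\rho(g)=\inf\{k>0:\mathrm E\,\Psi(g^+/k)<\infty\}.$$
This functional is monotone and sublinear, with $0\le\rho(g)\le\|g\|_\Psi$, so it is continuous. As $\Psi$ is finite, adding a bounded function to $g$ does not change $\rho(g)$. Moreover,
$$\rho(\theta\cdot T)\le\tau\quad\text{for all }(\theta,\tau)\in B.\tag{4.1}$$

*Step 1: the open set $\mathscr O=\{T:\min_{|\theta|=1}\rho(\theta\cdot T)>0\}$ is dense.*

We recall a standard construction. Given $A$ with $P(A)>0$, choose $v_k$ with $\Psi(v_k)\ge1/P(A)$ and $\Psi(2v_k)>2^k\Psi(v_k)$, for $k\ge1$. Choose disjoint sets $A_k\subset A$ with $P(A_k)=2^{-k}/\Psi(v_k)$. Then $\omega=\sum_kv_k1_{A_k}$ satisfies $\mathrm E\,\Psi(\omega)=1$ and $\mathrm E\,\Psi(2\omega)=\infty$. So $\omega\in L_\Psi(P)$ and $\rho(\omega)>0$.

Given $T$, take $2d$ such functions $\omega_j,\omega_j'$ on disjoint sets on which $T$ is bounded, and put $T'_j=T_j+\varepsilon(\omega_j-\omega_j')$ with $\varepsilon>0$. If $\theta_j>0$, restriction to the support of $\omega_j$ gives $\rho(\theta\cdot T')\ge\varepsilon\theta_j\rho(\omega_j)>0$. If $\theta_j<0$, use $\omega_j'$ instead. Hence $T'\in\mathscr O$.

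*Step 2: a sequence of dense open sets.*

For $T\in\mathscr O$ the set $\Sigma_T=\{\theta\in\mathbb R^d:\rho(\theta\cdot T)=1\}$ is compact. For $N\in\mathbb N$ let
$$\mathscr O_N=\{T\in\mathscr O:\mathrm E\,\Psi((\theta\cdot T)^+)>N\text{ for all }\theta\in\Sigma_T\}.$$
Suppose that $T^\nu\to T\in\mathscr O$, and that $\theta^\nu\in\Sigma_{T^\nu}$ satisfy $\mathrm E\,\Psi((\theta^\nu\cdot T^\nu)^+)\le N$. The $\theta^\nu$ are bounded, so a subsequence converges to some $\theta\in\Sigma_T$. Along it, $\theta^\nu\cdot T^\nu\to\theta\cdot T$ in probability. Fatou's lemma gives $T\notin\mathscr O_N$. Thus $\mathscr O_N$ is open.

For density, let $T\in\mathscr O$ and $\varepsilon>0$. As $\nu\to\infty$, the continuous functions
$$\theta\mapsto\mathrm E\big[\Psi((1+\varepsilon)(\theta\cdot T)^+)\,1_{\{|T|\le\nu\}}\big]$$
increase to $\infty$ at every point of $\Sigma_T$. By compactness, one of them exceeds $N$ on all of $\Sigma_T$. For this $\nu$ put $T'=T+\varepsilon T1_{\{|T|\le\nu\}}$. Then $\Sigma_{T'}=\Sigma_T$, so $T'\in\mathscr O_N$. Also $\|T'_j-T_j\|_\Psi\le\varepsilon\|T_j\|_\Psi$ for all $j$.

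*Step 3:* (SD) *holds on $\bigcap_N\mathscr O_N$.*

For such $T$ we have $\mathscr D=\{\theta\in\Theta:\rho(\theta\cdot T)<1\}$. Let $p=(\theta,\tau)\neq0$ be the first member of an admissible chain, so that $p\in B$. By (4.1) and $T\in\mathscr O$ we have $\tau>0$, and hence $\rho(\theta\cdot T)<\tau$. For each $q\in Q$ it follows that $p+\varepsilon q\in B$ for small $\varepsilon>0$. So $Q\subset B+\mathbb Rp$. Now (3.2) and Theorem 3.2 give (SD).

*Step 4:* (SD) *fails on a dense set.*

Let $T\in\mathscr O$, choose $\theta\in\Theta\cap\Sigma_T$, and put $g=(\theta\cdot T)^+$. Then $\mathrm E\,\Psi(tg)$ is finite for $0\le t<1$ and infinite for $t>1$. Fix $k_0\ge2$. Choose recursively positive numbers $N_k\uparrow\infty$, $k\ge k_0$, such that, with $A_k=\{N_k<g\le N_{k+1}\}$,
$$\mathrm E\big[\big(\Psi((1-\tfrac1{2k})g)+\Phi(b)\big)1_{\{g>N_k\}}\big]\le\frac{2^{-k}}{k},\qquad \mathrm E\big[\Psi((1+\tfrac1k)g)1_{A_k}\big]\ge1.\tag{4.2}$$
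Let $T'=(1-1/k)T$ on $A_k$, and $T'=T$ on $\{g\le N_{k_0}\}$. Then $\|T'_j-T_j\|_\Psi\le\|T_j\|_\Psi/k_0$. The second inequality in (4.2) gives $\rho(\theta\cdot T')=1$.

Let $\bar f(x)$ be the largest maximizer of $u\,\theta\cdot T'(x)-\Phi(u)$ on $J$. It exists because $\bar v=\infty$, and it is bounded on $\{g\le N_{k_0}\}$. On $A_k$ put $v=(1-\frac1k)g$ and $v'=(1-\frac1{2k})g$. There we have
$$\frac{\bar fg}{2k}=\bar f\,(v'-v)\le\Psi_b(v')-\Psi_b(v)\le\Psi(v')+\Phi(b),$$
and $\Phi(\bar f)=\bar fv-\Psi_b(v)\le\bar fg+\Phi(b)$. By (4.2), $\Phi(\bar f)$ is integrable, and hence so is $\bar fT'$.

For the data $T'$, the chain $\pi=((\theta,1))$ is therefore admissible. Since $J_\pi(x)\subset[b,\bar f(x)]$, we have $B_\pi=Q_\pi$, which contains $(\theta,0)$. By sublinearity there is a $z\in\mathbb R^d$ with $z\cdot\theta=1$ and $z\cdot\xi\le\rho(\xi\cdot T')$ for all $\xi$. By (4.1), $B+\operatorname{span}\pi$ lies in the closed half-space $\{(\xi,\tau):z\cdot\xi\le\tau\}$, which excludes $(\theta,0)$. So $\pi$ is not regular, and (SD) fails for $T'$. As $k_0$ was arbitrary, such $T'$ are dense.

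*Step 5: failure of* (ZG) *for $d\ge2$.*

Let $T=(\omega,-1,0,\dots,0)$, with $\omega$ as in Step 1. The cost-free chain $\pi=((e_2,0))$ has $J_\pi(x)=\{b\}$, so it is admissible and $(e_1,0)\in B_\pi$. By (4.1), $B+\operatorname{span}\pi\subset\{(\theta,\tau):\theta_1\rho(\omega)\le\tau\}$. Thus $\pi$ is not regular.

(b) Now $\bar v<\infty$, and $L_\Psi(P)=L^\infty(P)$ with equivalent norms. For $k\in\mathbb N$ let $\mathscr N_k$ be the set of $T$ such that $P(\eta\cdot T=0)\ge1/k$ for some $\eta$ with $|\eta|=1$.

The set $\mathscr N_k$ is closed. Indeed, if $T$ is a uniform limit of its members and $\eta$ is a cluster point of the corresponding vectors, then $P(|\eta\cdot T|\le\varepsilon)\ge1/k$ for all $\varepsilon>0$.

It also has empty interior. Approximate $T$ by a simple function, and add a small vector which is uniformly distributed on a cube conditionally on each level set. This is possible because $P$ is nonatomic, and the result has an absolutely continuous distribution.

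Consider the nonempty open set
$$\mathscr V=\{T:\operatorname{ess\,inf}T_1>0,\ \operatorname{ess\,sup}T_2<0\},$$
and let $T\in\mathscr V\setminus\bigcup_k\mathscr N_k$. By continuity there is a $t>0$ such that $\eta=e_1+te_2\in\Theta$ satisfies $\operatorname{ess\,sup}\eta\cdot T=0$. Since $\eta\cdot T<0$ a.s., the chain $\pi=((\eta,0))$ has $J_\pi(x)=\{b\}$ a.s. So it is admissible, and $(e_1,0)\in B_\pi$.

Let $z$ be a cluster point of the vectors $\mathrm E(T\mid\eta\cdot T>-1/\nu)$, $\nu\in\mathbb N$. Then $z\cdot\eta=0$ and $z_1>0$. Every $(\theta,\tau)\in B$ satisfies $\theta\cdot T\le\tau\bar v$ a.s., and hence $z\cdot\theta\le\tau\bar v$. This closed half-space contains $B+\operatorname{span}\pi$ but not $(e_1,0)$. So $\pi$ is not regular, and (ZG) fails.

The final assertion follows from (a), (b), Baire's theorem and the remark after Theorem 3.2. □

## 5. Score functions and existence of optimal contracts

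In the standard agency model we have $m=1$ and $T=(1,S)$. The score function $S$ takes values in $\mathbb R^n$, is integrable, and has $\mathrm ES=0$. Put
$$\mathscr D_0=\{\mu\in\mathbb R^n:\mathrm E\,\Psi((\mu\cdot S)^+)<\infty\}.$$
Here the criterion becomes a steepness condition from which the participation multiplier disappears. Part (a) below can also be obtained by the usual interior point argument, and the sufficiency in part (b) is akin to Corollary 4.12 of Csiszár & Matúš (2012).

**Theorem 5.1.** *Let $m=1$ and $T=(1,S)$, where $S$ is integrable and $\mathrm ES=0$.*

(a) (ZG) *holds for every Young's function. If $\Phi$ is not finite,* (SD) *holds.*

(b) *Let $\Phi$ be finite and strictly convex on $[b,\infty)$. Then* (SD) *holds if and only if*
$$\mathrm E\,\Phi(\psi(\mu\cdot S))=\infty\quad\text{for every boundary point }\mu\text{ of }\mathscr D_0\text{ in }\mathbb R^n.\tag{5.1}$$

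*Proof.* (a) For non-finite $\Phi$, see the remark after Theorem 3.2. Let $\Phi$ be finite, and let $(\eta,0)$, with $\eta=(\lambda,\mu)$, be the first member of an admissible cost-free chain. Then $\lambda\ge0$ and $\lambda+\mu\cdot S\le0$ a.s. Taking expectations gives $\lambda=0$ and $\eta\cdot T=0$ a.s. So this step changes neither set in (2.1), up to null sets. By induction the same holds for all later steps. Hence $B_\pi=B$ for every admissible cost-free chain $\pi$, and Theorem 3.2(b) applies.

(b) The vectors $\eta$ just described satisfy $\mathscr D+\mathbb R\eta=\mathscr D$, so only the empty chain matters in Corollary 3.3. We must therefore test
$$\Theta\subset\operatorname{cl}\operatorname{cone}(\mathscr D-\theta)\tag{5.2}$$
at those $\theta=(\lambda,\mu)\in\Theta$ for which $f_\theta=\psi(\lambda+\mu\cdot S)$ has integrable $\Phi(f_\theta)$ and $f_\theta T$. Note that $\mathscr D\subset[0,\infty)\times\mathscr D_0$, that $0\in\mathscr D_0$, and that $\psi(0)=b$.

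Suppose that (5.1) fails at $\mu$. If $0$ is a boundary point of $\mathscr D_0$, we take $\mu=0$. Otherwise the components of $S$ lie in $L_\Psi(P)$, so finite cost implies finite moments. In both cases $\theta=(0,\mu)$ is one of the points to be tested. Choose $z\ne0$ with $z\cdot(\mu'-\mu)\le0$ for all $\mu'\in\mathscr D_0$. Then $(0,z)\in\Theta$ does not lie in the right hand side of (5.2), so (SD) fails.

Conversely, assume (5.1). Then $0$ is interior to $\mathscr D_0$. Let $\theta=(\lambda,\mu)$ be a point to be tested. Since $\Psi_b(\theta\cdot T)=f_\theta\,\theta\cdot T-\Phi(f_\theta)$ is integrable, we have $\theta\in\mathscr D$ and $\mu\in\mathscr D_0$. Since $\psi(\mu\cdot S)\le f_\theta$, condition (5.1) shows that $\mu$ is interior to $\mathscr D_0$. To obtain (5.2), it suffices to show that every $(\lambda',\mu')\in\Theta$ near $\theta$ lies in $\mathscr D$.

*Case 1: $\Psi$ is finite.* Choose $\varepsilon\in(0,1)$ such that $\mu/(1-\varepsilon)$ is interior to $\mathscr D_0$. The claim follows from
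$$\Psi((\lambda'+\mu'\cdot S)^+)\le\varepsilon\,\Psi(\lambda'/\varepsilon)+(1-\varepsilon)\,\Psi\big((\mu'\cdot S)^+/(1-\varepsilon)\big).$$

*Case 2: $\Psi$ is not finite.* Then $S$ is essentially bounded, because $0$ is interior to $\mathscr D_0$. As $f_\theta$ is finite, $\lambda+\mu\cdot S<\bar v$ a.s., and taking expectations gives $\lambda<\bar v$. Put $\tilde\mu=\mu\bar v/(\bar v-\lambda)$. Then
$$\lambda+\mu\cdot S=\frac\lambda{\bar v}\,\bar v+\Big(1-\frac\lambda{\bar v}\Big)\tilde\mu\cdot S,\tag{5.3}$$
which implies $\tilde\mu\cdot S\le\lambda+\mu\cdot S$ a.s. So $\tilde\mu\in\mathscr D_0$, and $\psi(\tilde\mu\cdot S)$ has finite cost. By (5.1), $\tilde\mu$ is interior to $\mathscr D_0$, whence $\operatorname{ess\,sup}\tilde\mu\cdot S<\bar v$. By (5.3), $\operatorname{ess\,sup}(\lambda+\mu\cdot S)<\bar v$. This inequality persists near $\theta$, which proves the claim. □

**Example 5.2.** Let the signal be the agent's action plus standard normal noise in $\mathbb R^n$, so that $S$ is standard normal. Let $b=0$ and $\gamma\in\mathbb R$. Choose a continuous, strictly increasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi(v)=v^\gamma\exp(v^2/2)$ for large $v$. Put $\Phi(u)=\int_0^u\psi^{-1}(t)\,dt$. As $v\to\infty$,
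$$\Psi(v)\sim v^{\gamma-1}\exp(v^2/2),\qquad\Phi(\psi(v))=v\psi(v)-\Psi(v)\sim v^{\gamma+1}\exp(v^2/2).$$
The boundary of $\mathscr D_0$ is the unit sphere, and (5.1) says that $\int_1^\infty v^{\gamma+1}\,dv=\infty$. Thus (SD) holds if and only if $\gamma\ge-2$.

For every $\gamma$ the $\Delta_2$-condition fails, and $\mathrm E\,\Psi(2|S|)=\infty$. Moreover, all these utility functions satisfy $U(s)\sim s/\sqrt{2\log s}$. So even for a fixed information system, the leading order of $U$ does not determine whether optimal contracts always exist.

## 6. Conclusions

For problem (1.1) with integrable constraint functions, regularity of the admissible chains is equivalent to the conclusion of Budde & Gaffke's duality theorem. No weaker hypothesis which is independent of the right hand side can therefore give that conclusion. The criterion also separates the two ways in which it can fail: cost-free chains detect duality gaps, and in the absence of gaps the remaining chains detect non-attainment.

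On nonatomic spaces with at least two constraints, the role of the $\Delta_2$-condition is now settled. It is exactly what is needed to cover all data in the Orlicz space, while finiteness of $\Psi$ is exactly what is needed to cover generic data. In the standard first order agency model the dual problem always gives the infimum of the costs. For a strictly risk averse agent with unbounded utility, condition (5.1) decides whether every finite infimum is achieved by a contract.

## References

Azevedo EM, Wolff I (2025) Broad validity of the first-order approach in moral hazard. arXiv:2506.18873

Barndorff-Nielsen O (1978) Information and exponential families in statistical theory. Wiley, Chichester

Borwein JM, Lewis AS (1991) Duality relationships for entropy-like minimization problems. SIAM Journal on Control and Optimization 29:325–338

Borwein JM, Wolkowicz H (1981) Regularizing the abstract convex program. Journal of Mathematical Analysis and Applications 83:495–530

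Budde J, Gaffke N (1999) A class of extremum problems related to agency models with imperfect monitoring. Mathematical Methods of Operations Research 50:101–120

Csiszár I (1984) Sanov property, generalized I-projection and a conditional limit theorem. The Annals of Probability 12:768–793

Csiszár I, Matúš F (2012) Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities. Kybernetika 48:637–689

Duffin RJ, Jeroslow RG, Karlovitz LA (1983) Duality in semi-infinite linear programming. In: Fiacco AV, Kortanek KO (eds) Semi-infinite programming and applications. Springer, Berlin, pp. 50–62

Jewitt I, Kadan O, Swinkels JM (2008) Moral hazard with bounded payments. Journal of Economic Theory 143:59–82

Kim SK (1995) Efficiency of an information system in an agency model. Econometrica 63:89–102

Krasnoselskii MA, Rutickii YaB (1961) Convex functions and Orlicz spaces. Noordhoff, Groningen

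Léonard C (2008) Minimization of entropy functionals. Journal of Mathematical Analysis and Applications 346:183–204

Moroni S, Swinkels J (2014) Existence and non-existence in the moral hazard problem. Journal of Economic Theory 150:668–682

Olech C (1966) Extremal solutions of a control system. Journal of Differential Equations 2:74–101

Rockafellar RT (1970) Convex analysis. Princeton University Press, Princeton

Rockafellar RT (1971) Integrals which are convex functionals, II. Pacific Journal of Mathematics 39:439–469

Rockafellar RT, Wets RJ-B (1998) Variational analysis. Springer, Berlin
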